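# AN IMPOSSIBILITY THEOREM FOR INDEPENDENCE OF COHERENT LOWER PREVISIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong, epistemic and Kuznetsov independence each violate some of the semi-graphoid axioms, on which reasoning with conditional independence rests. We prove that no better definition is available. Call a concept of independence *admissible* if any two marginals have at least one independent joint model, independent precise variables have the usual product distribution, and independent vacuous variables are jointly vacuous. No admissible concept for coherent lower previsions satisfies the semi-graphoid axioms, even when symmetry is given up. Companion results cover concepts that violate the postulate on vacuous variables, and models with positive lower probabilities. We then determine what can be saved. If we keep only the axioms for unconditional independence, and require continuity, exactly one admissible notion of unconditional independence remains: the joint model must be the *strong product*. This is derived without assuming an underlying precise model, or that the marginals determine the joint. We also prove the conjecture of De Cooman, Miranda and Zaffalon that the strong product is the greatest factorising product.

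*Key words and phrases.* Coherent lower previsions, conditional independence, semi-graphoid, strong product, independent natural extension, factorisation.

## 1. Introduction

**Background and motivation.** Judgements of independence are useful because they can be combined. The rules for combining them are the semi-graphoid axioms of Dawid [9] and Pearl [19]: symmetry, redundancy, decomposition, weak union and contraction. They allow us to pass from local statements about a multivariate model to global ones without looking at any numbers.

For imprecise probabilities there are many competing definitions of independence [3, 5], and much work has gone into testing them against these axioms. Cozman and Walley [8] showed that epistemic independence violates contraction. The same axiom fails for strong independence [5] and for Kuznetsov independence [7]. Other conditional versions of strong independence were examined by Moral and Cano [17], and other versions of epistemic independence by Cozman [6]. De Bock [12] has discussed whether the graphoid properties deserve to be called axioms at all.

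De Cooman, Miranda and Zaffalon [14] laid the foundations of epistemic independence, and name its behaviour with respect to these axioms among the reasons for its neglect. They show that given marginals generally have a whole range of independent products, from the independent natural extension up to the strong product and beyond. They find some of these products pathological, notably a non-vacuous product of vacuous marginals, and suggest retaining the factorising ones. They also question the scope of the strong product, because its justification appears to require an ideal precise model.

Two questions arise from this. Could some choice among these products, together with a suitable conditional version, obey the semi-graphoid axioms? And do the laws of independence by themselves favour one product over the others? The negative results cited above are counterexamples to particular definitions, and they answer neither question.

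**Aims and contributions.** We answer both by treating the definition of independence as the unknown. After the preliminaries in Section 2, we introduce admissible concepts in Section 3. Apart from the existence of independent joints, admissibility constrains only the two extreme cases, precise and vacuous marginals. It says nothing about conditional independence, and presupposes no conditioning rule.

Our main result, Theorem 4 in Section 4, is that *no admissible concept is a semi-graphoid*. It also covers asymmetric concepts of irrelevance. Theorems 5 and 6 show that the obstruction persists, under other hypotheses, when we drop the postulate on vacuous variables or exclude zero lower probabilities.

In Section 5 we keep only the axioms for unconditional independence of Geiger, Paz and Pearl [15]. We prove that, together with continuity, they force the strong product. Earlier justifications of this product strengthen epistemic independence [4, 17], appeal to exchangeability [5], or use axioms of state independence for preferences [22]. For precise probabilities, Bloch and Fritz [1] characterise the product measure among rules that assign one joint to each pair of marginals. We assume no irrelevance condition and no such rule: uniqueness of the joint is part of the conclusion.

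Section 6 relates these results to Ref. [14], and settles its conjecture on factorising products and its question on external additivity. Section 7 concludes. The proofs are in Appendix A, and Appendix B contains examples that delimit the main theorem.

## 2. Coherent lower previsions

We recall what we need from Walley [21], and fix notation.

### 2.1. Models and variables

All possibility spaces are finite and non-empty. We call a probability mass function a *law*. A *model* on $\Omega$ is a non-empty closed convex set $\mathcal M$ of laws on $\Omega$. Models correspond one-to-one with coherent lower previsions, through
$$\underline P(f)=\min_{r\in\mathcal M}E_r(f),\qquad \overline P(f)=\max_{r\in\mathcal M}E_r(f),$$
where $f$ is a *gamble*, that is, a real function on $\Omega$.

A *variable* is a map $X$ from $\Omega$ to a finite set $\mathcal X$. Its model $\mathcal M_X$ is the set of its laws under the elements of $\mathcal M$. We write $X\sim\mathcal K$ when $\mathcal M_X=\mathcal K$.

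We call $X$ *precise* if $\mathcal M_X$ is a singleton. We call it *vacuous* if $\mathcal M_X$ is the set $\mathcal V_{\mathcal X}$ of all laws on $\mathcal X$, or equivalently, if $\overline P(X=x)=1$ for all $x\in\mathcal X$. A *bit* is a variable with values in $\{0,1\}$, and $\oplus$ is addition modulo 2. A *fair coin* is a precise variable that is uniform on two values.

Models on a fixed space converge when they do so in the Hausdorff metric, which amounts to pointwise convergence of their lower previsions. Every sequence of such models has a convergent subsequence, by the Blaschke selection theorem [20].

### 2.2. Strong products

The *strong product* $\mathcal K\times\mathcal L$ is the convex hull of the product laws $p\times q$ with $p\in\mathcal K$ and $q\in\mathcal L$. This operation is commutative, associative and continuous. It commutes with applying a map to each factor.

A *free model* is one of the form $\mathcal V_{\mathcal A}\times\{u\}$. It consists of all laws of a pair $(A,U)$ under which $U$ has law $u$ and is stochastically independent of $A$. Every polytope of laws is the image of a free model. Indeed, if its vertices are $p_a$, $a\in\mathcal A$, let $U=(U_a)_{a\in\mathcal A}$ have law $\times_a p_a$ and consider $U_A$. If the vertices are rational, $u$ can be taken uniform instead.

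Variables $X_1,\dots,X_n$ are *externally additive* if
$$\overline P\Big(\sum_k f_k(X_k)\Big)=\sum_k\overline P(f_k(X_k))$$
for all gambles $f_k$. By conjugacy, we may equally use $\underline P$ here.

## 3. Concepts of independence

### 3.1. Basic definitions

**Definition 1 (Concept).** A *concept of independence* assigns a truth value to the statement $X\perp Y\mid Z$, for every model and all variables $X,Y,Z$ on its possibility space. This value depends only on the model of $(X,Y,Z)$. It does not change when a variable is replaced by one that induces the same partition. For constant $Z$ we write $X\perp Y$, and we then call the model of $(X,Y)$ *independent*.

So neither the names of the values nor any unmentioned variables matter. We do not assume symmetry, and $X\perp Y$ may be read as '$X$ is irrelevant to $Y$'.

**Definition 2 (Admissibility).** A concept is *admissible* if it satisfies:

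- **A1.** For all models $\mathcal K$ and $\mathcal L$ there is a model with $X\sim\mathcal K$, $Y\sim\mathcal L$ and $X\perp Y$.
- **A2.** If $X\perp Y$, $X\sim\{p\}$ and $Y\sim\{q\}$, then $(X,Y)\sim\{p\times q\}$.
- **A3.** If $X\perp Y$ and both are vacuous, then $(X,Y)$ is vacuous.

A1 says that a subject can judge two variables independent whatever her beliefs about each. A2 says that the concept extends stochastic independence. A3 says that a judgement of independence does not create information out of complete ignorance.

Both A2 and A3 follow from the product rule
$$\overline P(X=x,Y=y)=\overline P(X=x)\,\overline P(Y=y),$$
because these numbers sum to one in the precise case, and all equal one in the vacuous case. A concept is therefore admissible if it takes $X\perp Y$ to mean that the joint is the strong product, the independent natural extension, a factorising product, a Kuznetsov product [14], or the forward irrelevant product [13]. This holds however it treats conditioning.

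Since A2 and A3 leave only one candidate for the joint, A1 yields a converse that we shall use often:

$$\text{if }(X,Y)\text{ is vacuous, or precise with a product law, then }X\perp Y\text{ and }Y\perp X.\tag{1}$$

### 3.2. The semi-graphoid axioms

Consider the following properties.

- **G1.** *Redundancy:* $X\perp Y\mid Y$.
- **G2.** *Decomposition:* if $X\perp(Y,W)\mid Z$, then $X\perp Y\mid Z$.
- **G3.** *Weak union:* if $X\perp(Y,W)\mid Z$, then $X\perp Y\mid(W,Z)$.
- **G4.** *Contraction:* if $X\perp W\mid Z$ and $X\perp Y\mid(W,Z)$, then $X\perp(Y,W)\mid Z$.

Their *mirror images* G1′–G4′ are obtained by exchanging the two sides of $\perp$ throughout. These pairs are the direct and reverse properties of Ref. [8].

**Definition 3.** A concept is an *asymmetric semi-graphoid* if it satisfies G1–G4 and G1′–G4′. It is a *semi-graphoid* if it is moreover symmetric.

### 3.3. Useful basic properties

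The main proof uses the axioms only through three consequences, none of which mentions conditioning.

**Proposition 1.** *Every asymmetric semi-graphoid satisfies the following properties and their mirror images.*

- **U1.** *If $X\perp Y$, then $\varphi(X)\perp\psi(Y)$ for all maps $\varphi$ and $\psi$.*
- **U2.** *$X\perp Y$ and $(X,Y)\perp Z$ both hold if and only if $Y\perp Z$ and $X\perp(Y,Z)$ both hold.*
- **U3.** *Let $X\perp Y$, let $W$ be a function of $X$, and let $Y'$ be a function of $(Y,W)$. If $W\perp Y'$, then $X\perp Y'$.*

For a symmetric concept, U1 and U2 are the decomposition and mixing axioms of Ref. [15]. We call U3 *transfer*.

## 4. The impossibility theorem

### 4.1. Clairvoyance

The argument turns on the following notion.

**Definition 4.** A bit $B$ is *clairvoyant* about $X$ if $\overline P(B=\lambda(X))=1$ for every map $\lambda\colon\mathcal X\to\{0,1\}$. A concept *tolerates clairvoyance on the right* if for every model $\mathcal K$ there is a model with $X\sim\mathcal K$, a bit $B$ clairvoyant about $X$, and $X\perp B$. It tolerates clairvoyance *on the left* if the same holds with $B\perp X$.

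We can think of $B$ as chosen by someone who has seen $X$, and whose intentions are unknown. Tolerating this on one side is harmless. The forward irrelevant product does so, and it is admissible and satisfies U1 and U2. But transfer forces it on both sides.

**Proposition 2.** *An asymmetric semi-graphoid that satisfies A1 and A3 tolerates clairvoyance on both sides.*

The idea is that $X$ can be hidden inside a vacuous variable, which either copies $X$ or takes an arbitrary value. By (1), a bit may be computed from this vacuous variable and still be independent of it. Transfer then makes the bit independent of $X$.

**Proposition 3.** *An admissible concept that satisfies U1 and U2 cannot tolerate clairvoyance on both sides.*

Here we first show that clairvoyance spreads: every vacuous bit that is independent of a fair coin must be able to guess it. We then build two independent systems, each containing a coin, and each guessing the coin of the other. A3 requires that both guesses can be surely right together, whereas A2 bounds the probability of this by $1/2$.

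Propositions 1, 2 and 3 together give our main result.

**Theorem 4 (Impossibility).** *No admissible concept of independence for coherent lower previsions is an asymmetric semi-graphoid. In particular, none is a semi-graphoid.*

A symmetric admissible concept can satisfy G1, G2 and either one of weak union and contraction (Examples 1 and 2). Neither A1 nor A2 can be omitted (Examples 3 and 4). The theorem also fails for sets of laws that are not required to be convex (Example 4).

One might try to escape by requiring stochastic conditional independence in every extreme point of a fixed global model. All the axioms then hold within that model. But the verdict on $X,Y,Z$ can change when other variables are marginalised out, so this is not a concept in the sense of Definition 1.

### 4.2. Doing without the postulate on vacuous variables

Being an epistemically independent product does not imply A3 [14, Example 3]. Neither does having product laws as extreme points. Both notions, however, satisfy A2 and count every strong product as independent. This is enough for a contradiction.

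**Theorem 5.** *Suppose that an asymmetric semi-graphoid counts all strong products as independent. Then it declares independent two fair coins that are equal with upper probability one. In particular, it violates A2.*

### 4.3. Positive lower probabilities

Call a model *positive* if every element of $\Omega$ has positive lower probability. We can then condition each of its laws by Bayes's rule.

There are two common ways to constrain a conditional concept. One is to derive it from the conditional models, as in Ref. [14, Section 4.4]. The other is to ask for conditional products, as Dawid and Studený [11] do. In both cases contraction causes trouble even for positive models, and without weak union.

**Theorem 6.** *Consider a concept defined only on positive models. Suppose it counts strong products as independent, and satisfies G2, G4 and their mirror images.*

(i) *Suppose $X\perp Y\mid Z$ holds whenever $X\perp Y$ holds in the conditional model given $Z=z$, for every $z$. Then A2 fails.*

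(ii) *Suppose any two positive models for $(X,Z)$ and $(Y,Z)$ that agree on $Z$ have a common extension with $X\perp Y\mid Z$. Then there are variables with $X\perp Y$ for which observing $X$ changes the model of $Y$.*

## 5. Unconditional independence

We now give up transfer, and ask what U1 and U2 allow. Call a concept *continuous* if, on each product space $\mathcal X\times\mathcal Y$, limits of independent models are independent.

**Theorem 7 (Uniqueness).** *Consider an admissible concept whose unconditional part is symmetric and continuous, and satisfies U1 and U2. Then*
$$X\perp Y\quad\Longleftrightarrow\quad\mathcal M_{(X,Y)}=\mathcal M_X\times\mathcal M_Y .$$
*Conversely, the relation defined by the right-hand side has all these properties.*

The hypotheses allow many independent joints for the same marginals. They impose no product formula, and no irrelevance condition, outside the precise and vacuous cases. The proof has three parts.

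**Proposition 8.** *Under the hypotheses of Theorem 7, every strong product is independent.*

If this were false, a large enough vacuous variable could always acquire a fixed small amount of information about an independent precise one. We amplify this into clairvoyance, which contradicts Proposition 3.

**Proposition 9.** *Under the hypotheses of Theorem 7, independent variables are externally additive.*

This follows by applying A3 to statistical tests on many copies of the variables.

**Proposition 10.** *Let a symmetric concept satisfy U1 and U2. Suppose that the strong product of any model with any polytope is independent, and that independent variables are externally additive. Then every independent model is the strong product of its marginals.*

For this last step, we route a single pair with too much dependence into one of two independent positions. Either position can receive it, but not both at once, and this violates external additivity.

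## 6. Factorisation and epistemic independence

Consider variables $X_n$, $n\in N$, with joint lower prevision $\underline P_N$. Let $\underline E_N$ be the independent natural extension of its marginals and $\underline S_N$ their strong product. Following Ref. [14], we call $\underline P_N$ *factorising* if
$$\underline P_N\Big(f_o\prod_{i\ne o}f_i\Big)=\underline P_N\Big(\underline P_N(f_o)\prod_{i\ne o}f_i\Big)$$
for all $o\in N$, all gambles $f_o$ of $X_o$ and all non-negative gambles $f_i$ of $X_i$. We use three facts from that paper.

- **F1.** A factorising $\underline P_N$ is a many-to-one independent product, and $\underline P_N(\prod_nf_n)=\prod_n\underline P_N(f_n)$ for non-negative $f_n$ [14, Theorem 28 and Proposition 5].
- **F2.** A many-to-one independent product dominates $\underline E_N$. Under each law in its model, the conditional laws of $X_n$ given the other variables belong to $\mathcal M_{X_n}$ wherever they are defined [14, Definition 6 and Corollary 14].
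- **F3.** Every coherent lower prevision between $\underline E_N$ and $\underline S_N$ is factorising [14, Propositions 8 and 31, Theorem 22].

Section 9 of Ref. [14] conjectures that $\underline S_N$ is the greatest factorising product, and asks whether factorisation implies external additivity. Both are true.

**Theorem 11.** *The following statements are equivalent:*

(i) *$\underline P_N$ is factorising;*

(ii) *$\underline P_N$ is a many-to-one independent product and is externally additive;*

(iii) *$\underline E_N\le\underline P_N\le\underline S_N$.*

Within this interval, the uniqueness result needs no continuity.

**Corollary 12.** *Let a symmetric concept satisfy A1, U1 and U2, and suppose that all independent models are factorising. Then the independent models are exactly the strong products.*

The independent natural extension differs from the strong product [21, Section 9.3.4], so it must pay a price. If independence means *being* the independent natural extension, then U2 holds [14, Theorems 18 and 23], and so U1 fails. If it means being *some* factorising product, then U1 holds, and so U2 fails. No intermediate class of factorising products repairs both defects.

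## 7. Conclusions

The known failures of the semi-graphoid axioms have a common cause. Once we represent beliefs by convex sets of probabilities and accept A1–A3, some axiom has to go. Such a failure is therefore no argument against epistemic independence in particular. Separation properties of credal networks can still be established for particular constructions [4, 12].

For unconditional independence the axioms can be met, and under continuity in only one way. This gives the strong product a justification that does not mention an ideal precise model.

Some questions remain open. We do not know whether continuity can be dropped from Theorem 7, or whether A3 can be dropped from Theorem 4 without the substitute used in Theorem 5. Theorem 6 does not cover concepts on positive models that satisfy neither of its two additional hypotheses. Finally, we have not treated sets of desirable gambles, which carry more information than lower previsions and have different graphoid properties [16].

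## References

[1] V. Bloch and T. Fritz. Naturality characterizes product measures and relative product measures. arXiv:2609.15909, 2026.

[2] C. Branciard, M. Araújo, A. Feix, F. Costa and Č. Brukner. The simplest causal inequalities and their violation. *New Journal of Physics*, 18:013008, 2016.

[3] I. Couso, S. Moral and P. Walley. A survey of concepts of independence for imprecise probabilities. *Risk Decision and Policy*, 5:165–181, 2000.

[4] F. G. Cozman. Separation properties of sets of probability measures. In *Proceedings of UAI 2000*. arXiv:1301.3845.

[5] F. G. Cozman. Sets of probability distributions, independence, and convexity. *Synthese*, 186:577–600, 2012.

[6] F. G. Cozman. Semi-graphoid properties of variants of epistemic independence based on regular conditioning. *ISIPTA 2019*.

[7] F. G. Cozman and C. P. de Campos. Kuznetsov independence for interval-valued expectations and sets of probability distributions: properties and algorithms. *International Journal of Approximate Reasoning*, 55:666–682, 2014.

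[8] F. G. Cozman and P. Walley. Graphoid properties of epistemic irrelevance and independence. *Annals of Mathematics and Artificial Intelligence*, 45:173–195, 2005.

[9] A. P. Dawid. Conditional independence in statistical theory. *Journal of the Royal Statistical Society B*, 41:1–31, 1979.

[10] A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21:1272–1317, 1993.

[11] A. P. Dawid and M. Studený. Conditional products: an alternative approach to conditional independence. In *Artificial Intelligence and Statistics 99*, 1999.

[12] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.

[13] G. de Cooman and E. Miranda. Forward irrelevance. *Journal of Statistical Planning and Inference*, 139:256–276, 2009.

[14] G. de Cooman, E. Miranda and M. Zaffalon. Independent natural extension. *Artificial Intelligence*, 175:1911–1950, 2011.

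[15] D. Geiger, A. Paz and J. Pearl. Axioms and algorithms for inferences involving probabilistic independence. *Information and Computation*, 91:128–141, 1991.

[16] S. Moral. Epistemic irrelevance on sets of desirable gambles. *Annals of Mathematics and Artificial Intelligence*, 45:197–214, 2005.

[17] S. Moral and A. Cano. Strong conditional independence for credal sets. *Annals of Mathematics and Artificial Intelligence*, 35:295–321, 2002.

[18] O. Oreshkov, F. Costa and Č. Brukner. Quantum correlations with no causal order. *Nature Communications*, 3:1092, 2012.

[19] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, second edition, 2014.

[21] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, 1991.

[22] M. Zaffalon and E. Miranda. Desirability and the birth of incomplete preferences. arXiv:1506.00529, 2015.

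## Appendix A. Proofs of results

We often *extend* a model by applying A1, or Definition 4, to the tuple of all variables introduced so far. This preserves their joint model, and therefore all independence statements about them.

*Proof of Proposition 1.* The hypotheses are invariant under mirroring, so it suffices to prove U1–U3.

The variables $Y$ and $(\psi(Y),Y)$ induce the same partition. Hence G2 allows us to replace $Y$ by $\psi(Y)$ in any statement $X\perp Y\mid Z$. Together with the mirror argument, this gives U1.

For U2, let $X\perp Y$ and $(X,Y)\perp Z$. Then $Y\perp Z$ by G2′, and $X\perp Z\mid Y$ by G3′. So $X\perp(Y,Z)$ by G4. The converse is the mirror image.

For U3, we have $(X,W)\perp Y$ because $W$ is a function of $X$. So $X\perp Y\mid W$ by G3′. By G1 and G2, $X\perp W\mid(Y,W)$. Now G4 gives $X\perp(Y,W)\mid W$, and therefore $X\perp Y'\mid W$. Since $W\perp Y'$, G4′ gives $(X,W)\perp Y'$, that is, $X\perp Y'$. □

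We say that $[X_1,\dots,X_n]$ is a *chain* if $(X_1,\dots,X_{k-1})\perp X_k$ for $k=2,\dots,n$. By U1, this implies $X_i\perp X_j$ for $i<j$.

**Lemma 13.** *Assume U1 and U2. A chain remains a chain when we*

(a) *merge two neighbours $Y,Z$ into $(Y,Z)$;*

(b) *split an entry $(Y,Z)$ into $Y,Z$, provided that $Y\perp Z$;*

(c) *replace neighbours $Y,Z$ by $Z,Y$, provided that $Z\perp Y$.*

*For a symmetric concept, chains can therefore be reordered at will.*

*Proof.* In (a) and (b), the conditions on the other entries are unaffected. If there are no earlier entries, the claim is immediate. Otherwise apply U2, with $X$ the tuple of the earlier entries. For (c), merge and then split in the other order. □

*Proof of Proposition 2.* By mirroring, it suffices to treat the right side. Given $\mathcal K$ on $\mathcal X$, take a new symbol $\ast$ and let $(X,D)\sim\mathcal K\times\mathcal V_{\mathcal X\cup\{\ast\}}$. Put
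$$\hat X:=\begin{cases}X&\text{if }D=\ast,\\ D&\text{otherwise.}\end{cases}$$
Then $\hat X$ is a vacuous variable with values in $\mathcal X$.

By A1, extend the model with a vacuous variable $L$, whose values are all the maps $\mathcal X\to\{0,1\}$, such that $(X,D)\perp L$. By U1 and A3, both $(\hat X,L)$ and $(D,L)$ are vacuous.

Let $B:=L(\hat X)$. The pair $(\hat X,B)$ is vacuous, so $\hat X\perp B$ by the part of (1) that follows from A1 and A3. Now $\hat X$ is a function of $(X,D)$, and $B$ is a function of $(L,\hat X)$. So U3 gives $(X,D)\perp B$, and hence $X\perp B$.

Finally, for any $\lambda$, the event $\{D=\ast,\,L=\lambda\}$ has upper probability one and implies $B=\lambda(X)$. □

*Proof of Proposition 3.* Suppose that clairvoyance is tolerated on both sides.

Let $\mathcal C$ be the set of all laws of a pair of bits $(A,U)$ under which $U$ is uniform. Its extreme points are given by $A=s(U)$, for the four maps $s\colon\{0,1\}\to\{0,1\}$. So if $U$ is a fair coin and $A$ is clairvoyant about $U$, then $(A,U)\sim\mathcal C$. Our supposition therefore implies:

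$$\text{if }(A,U)\sim\mathcal C,\text{ then }A\perp U\text{ and }U\perp A.\tag{2}$$

*Step 1. If $A$ is a vacuous bit, $U$ is a fair coin with values in $\{0,1\}$, and $U\perp A$ or $A\perp U$, then $A\oplus U$ is vacuous.*

By mirroring, we may assume that $U\perp A$. Extend the model with a fair coin $U'$ such that $U'\perp(U,A)$. Extend it again with a bit $B$ that is clairvoyant about $(U',U,A)$ and satisfies $(U',U,A)\perp B$. By Lemma 13, $[U',U,A,B]$ is a chain, and $(U',U)\perp(A,B)$. By A2, $(U',U)$ is precise and uniform. By A3, $(A,B)$ is vacuous.

Define
$$U_1:=U',\qquad U_2:=U'\oplus U,\qquad B_1:=B,\qquad B_2:=B\oplus A .$$
Then $(U_1,U_2)$ is precise and uniform, $(B_1,B_2)$ is vacuous, and $(U_1,U_2)\perp(B_1,B_2)$. By (1) we can split both pairs, so $[U_1,U_2,B_1,B_2]$ is a chain.

The bit $B_1$ is clairvoyant about $U_2$, so $B_1\perp U_2$ by (2). Exchanging these two entries and merging gives $(U_1,B_1)\perp(U_2,B_2)$. Hence
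$$U_1\oplus B_1\ \perp\ U_2\oplus B_2 .$$
Each of these two bits is the sum of $B$ and a function of $(U',U,A)$, so each is vacuous by clairvoyance. By A3 they are jointly vacuous. Their sum $A\oplus U$ is therefore vacuous.

*Step 2. Two simultaneous guesses.*

Let $(S,U)$ have the free model in which $S$ is vacuous on the four maps $\{0,1\}\to\{0,1\}$ and $U$ is a fair coin. Let $(T,W)$ have the same model. By A1, we can arrange that $(S,U)\perp(T,W)$.

Put $A:=S(U)$ and $B:=T(W)$. Both $(A,U)$ and $(B,W)$ have model $\mathcal C$. So $[A,U,W,B]$ is a chain, by U1, (2) and Lemma 13. In particular $A\perp W$ and $U\perp B$. By Step 1, $A\oplus W$ and $U\oplus B$ are vacuous.

By A2 and (1) we have $W\perp U$, so $[A,W,U,B]$ is also a chain. Hence $A\oplus W\perp U\oplus B$. By A3, the model contains a law $r$ with
$$r\big(S(U)=W,\ T(W)=U\big)=1.\tag{3}$$

*Step 3. This probability is at most $1/2$.*

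The calculation is the one behind the causal separability of classical bipartite processes [18] and the 'guess your neighbour's input' inequality [2].

For any functions $\sigma,\tau$ with values in $\{-1,1\}$, the variables $\sigma(S)(-1)^U$ and $\tau(T)(-1)^W$ are fair coins. They are independent by U1, so their product has expectation zero under $r$, by A2. Functions with values in $\{-1,1\}$ span all real functions. Therefore, for every $s$ and $t$,
$$\sum_{u,w}(-1)^{u+w}\,r(s,u,t,w)=0 .$$
This means that $r(s,u,t,w)=\alpha_{st}(u)+\beta_{st}(w)$ for suitable functions $\alpha_{st}$ and $\beta_{st}$. By moving a constant we may assume that $\min\alpha_{st}=0$, and then $\beta_{st}\ge0$ because $r\ge0$. As $r$ has total mass one,
$$\sum_{s,t}\Big(\sum_u\alpha_{st}(u)+\sum_w\beta_{st}(w)\Big)=\frac12 .\tag{4}$$
For fixed $s$ and $t$, the event in (3) contains at most one $w$ for each $u$, and at most one $u$ for each $w$. Its probability is therefore at most the left-hand side of (4). This contradicts (3). □

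*Proof of Theorem 4.* An admissible asymmetric semi-graphoid satisfies U1 and U2 by Proposition 1. It tolerates clairvoyance on both sides by Proposition 2. This contradicts Proposition 3. □

*Proof of Theorem 5.* Let $X=(A,C,U)$ have the free model in which $(A,C)$ is vacuous on $\{0,1\}\times\{0,1,\ast\}$ and the bit $U$ is a fair coin. Let $Y=(B,D,W)$ have the same model. Take their strong product, so that $X\perp Y$.

Let $\hat U$ equal $U$ if $C=\ast$, and $C$ otherwise. Define $\hat W$ from $(D,W)$ in the same way. Both are vacuous bits. Put
$$X':=(A\oplus\hat W,\,C,\,U),\qquad Y':=(B\oplus\hat U,\,D,\,W).$$

The model of $(X,\hat W)$ consists of all laws under which $U$ is uniform and stochastically independent of $(A,C,\hat W)$. It is unchanged when we replace $A$ by $A\oplus\hat W$. So $(X',\hat W)$ has the same model as $(X,\hat W)$. Since $X\perp\hat W$ by U1, we get $X'\perp\hat W$. The mirror image of U3 gives $X'\perp Y$.

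In the same way, $(\hat U,Y')$ has the same model as $(\hat U,Y)$, so $\hat U\perp Y'$. Since $\hat U$ is a function of $X'$, U3 gives $X'\perp Y'$. Hence
$$A\oplus\hat W\oplus U\ \perp\ B\oplus\hat U\oplus W .$$
Both bits are fair coins, because $X'$ and $Y'$ have the same models as $X$ and $Y$. Both equal $U\oplus W$ on the event $\{A=B=0,\ C=D=\ast\}$, which has upper probability one. □

*Proof of Theorem 6.* (i) The construction is in the spirit of the counterexample to contraction in Ref. [8], and we apply it twice. All variables take values in $\{-1,1\}$, and $c$ is the uniform law on this set.

Let $\mathcal J$ be a positive independent model of a pair. Let $r_{1},r_{-1}\in\mathcal J$ be laws under which both components have mean zero. Adjoin a variable $Z$ by taking the convex hull of $\mathcal J\times\{c\}$ and the law
$$r^\ast(\cdot,z):=\tfrac12r_z(\cdot).$$
This model is positive. Its conditional model given either value of $Z$ is $\mathcal J$, so the pair is independent given $Z$. Moreover, for either component $V$ of the pair, $(V,Z)\sim\mathcal M_V\times\{c\}$. So $V\perp Z$ and $Z\perp V$, and the product $VZ$ is a fair coin.

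First let $\mathcal J$ be the strong product for a pair $(X,Y)$ whose means each range over $[-\frac12,\frac12]$. Let $r_z$ be the average of the product laws with means $(\frac12,\frac z2)$ and $(-\frac12,-\frac z2)$, so that $E_{r_z}(XY)=z/4$. By G4, $X\perp(Y,Z)$. By G2, $X\perp W$ for the fair coin $W:=YZ$.

The model $\mathcal J'$ of $(X,W)$ is positive and independent. It contains the uniform law. It also contains a law with zero means and $E(XW)=1/4$, namely the image of $r^\ast$.

Apply the construction to $\mathcal J'$, with the latter law as $r_1$ and the uniform law as $r_{-1}$, and call the new variable $Z'$. By G4′ and G2′, $XZ'\perp W$. These are two fair coins, and their product has expectation $1/8$ under the new $r^\ast$. This violates A2.

(ii) Let $X=(X_1,X_2,X_3)$, where the $X_i$, like $Y$ and $Z$, are bits. We specify a product law by the probabilities of the value one.

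Take for $(X,Z)$ the convex hull of six product laws, in which every $X_i$ has probability $1/3$ or $2/3$. In three of them, $Z$ has probability $1/3$ and exactly one $X_i$ has probability $2/3$. In the other three, $Z$ has probability $2/3$ and exactly two of the $X_i$ have probability $2/3$. Each pair $(X_i,Z)$ then has a strong product as its model, so $X_i\perp Z$.

Take for $(Y,Z)$ the convex hull of the product laws $(\frac13,\frac13)$, $(\frac13,\frac23)$ and $q:=(\frac23,\frac12)$. The two models agree on $Z$, so they have a common extension with $X\perp Y\mid Z$. By G2′ and G4, $X_i\perp(Y,Z)$ for each $i$.

Suppose that observing $X_i$ never changes the model of $(Y,Z)$. Choose a law $r$ in the extension under which $(Y,Z)$ has law $q$. The conditional laws of $(Y,Z)$ given $X_i$ belong to $\mathcal M_{(Y,Z)}$ and average to its extreme point $q$, so they equal $q$. Hence $\operatorname{Cov}_r(X_i,Z)=0$ for each $i$.

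But $r(Z=1)=1/2$, so the law of $(X,Z)$ under $r$ gives weight $1/2$ to each group of three product laws. Therefore
$$\operatorname{Cov}_r(X_1+X_2+X_3,\,Z)=\frac12\Big(\frac43\cdot\frac13+\frac53\cdot\frac23\Big)-\frac32\cdot\frac12=\frac1{36},$$
a contradiction. □

We turn to the results of Section 5.

**Lemma 14.** *Under the hypotheses of Theorem 7, any two models $\mathcal K$ and $\mathcal L$ are the marginals of an independent model that includes $\mathcal K\times\mathcal L$.*

*Proof.* First let both models be free, with variables $(A,U)$ and $(B,W)$, and take any independent joint. By A3, for each $(a,b)$ it contains a law with $A=a$ and $B=b$ almost surely. By A2, $(U,W)$ has the product law under it. These laws generate the strong product.

By U1, the claim passes to images of free models, and hence to polytopes. For general $\mathcal K$ and $\mathcal L$, approximate them by polytopes, take a convergent subsequence of the joints, and use continuity. □

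*Proof of Proposition 8.* Let $u_m$ be the uniform law on $m$ points. It suffices to show that $\{u_m\}\times\mathcal V_{\mathcal A}$ is independent for all $m$ and $\mathcal A$.

Indeed, suppose this is known. Take the strong product of a precise uniform pair $(U,W)$ and a vacuous pair $(A,B)$. By (1) and Lemma 13, $(A,U)\perp(B,W)$. By U1, strong products of rational polytopes are then independent, and by continuity all strong products are.

So suppose that $\{u_m\}\times\mathcal V_{\mathcal A}$ is not independent for some $m$ and $\mathcal A$. We show that the concept tolerates clairvoyance. By symmetry it then does so on both sides, contradicting Proposition 3.

*Step 1. A uniform amount of dependence.*

The only model with marginals $\{u_m\}$ and $\mathcal V_{\mathcal A}$ that consists of product laws is their strong product. So every independent model of a pair $(U,A)$ with these marginals contains a non-product law.

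These independent models form a non-empty compact family, by A1 and continuity. On this family,
$$\max_{r,\,i,\,\beta}\ \operatorname{Cov}_r\big(\mathbb I_{\{U=i\}},\beta(A)\big)$$
is continuous and positive. Here $r$ ranges over the model, $i$ over the values of $U$, and $\beta$ over the maps $\mathcal A\to\{0,1\}$. This maximum is therefore bounded below by some $\gamma>0$.

*Step 2. Let $\mathcal K$ be any model, $p\in\mathcal K$, and $g$ a gamble with $|g|\le1$ and $E_p(g)=0$. Then there is a model with $X\sim\mathcal K$, a bit $B$ and $X\perp B$, containing a law under which $X$ has law $p$ and*
$$E\big(g(X)B\big)\ge\gamma\,E_p(g^2).\tag{5}$$

For $e\in\{0,1\}$, define the law $p_e:=p\cdot[1+(e-\frac1m)g]$. Then
$$\big(1-\tfrac1m\big)p_0+\tfrac1m\,p_1=p,\qquad E_{p_e}(g)=\big(e-\tfrac1m\big)E_p(g^2).$$

Fix $n\ge2$. Take the strong product of the following: a vacuous $D$ on $\{1,\dots,n\}$; a variable $X_0\sim\mathcal K$; a variable $U\sim\{u_m\}$; and variables $S_j^e\sim\{p_e\}$ for $j=1,\dots,n$ and $e=0,1$. By A1, extend it with a vacuous $A$ on $\mathcal A$ that is independent of the tuple of all these variables.

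Since $U\perp A$, Step 1 provides a law $r$ in the extended model and bits $I:=\mathbb I_{\{U=i\}}$ and $B:=\beta(A)$ with $E_r\big((I-\frac1m)B\big)\ge\gamma$.

Under every law in the model, $U$ and the $S_j^e$ are stochastically independent with their prescribed laws. So each $S_j^I$ has law $p$. Also, for each $e$, the average $\frac1n\sum_jg(S_j^e)$ is within $n^{-1/2}$ of $E_{p_e}(g)$ in mean. Hence
$$\frac1n\sum_{j=1}^nE_r\big(g(S_j^I)B\big)\ \ge\ \gamma\,E_p(g^2)-2n^{-1/2}.$$

Choose $j$ whose term is at least this average, and $d$ with $r(D=d)\le1/n$. Let $X:=X_0$ if $D=d$, and $X:=S_j^I$ otherwise. The model of $X$ is the convex hull of $\mathcal K\cup\{p\}$, which is $\mathcal K$. By U1, $X\perp B$. Under $r$, the pairs $(X,B)$ and $(S_j^I,B)$ differ with probability at most $1/n$.

Now let $n\to\infty$ along a subsequence for which both the model of $(X,B)$ and its law under $r$ converge. The limit model is independent by continuity, and the limit law has the required properties.

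*Step 3. Amplification.*

Start with any $X\sim\mathcal K$ and any law $r_0\in\mathcal K$. Suppose we have built a chain $[X,B_1,\dots,B_t]$ and a law $r_t$ in its model. For $x\in\mathcal X$, put
$$g_{t,x}:=\mathbb I_{\{X=x\}}-r_t(X=x\mid B_1,\dots,B_t),\qquad v_t(x):=E_{r_t}(g_{t,x}^2),$$
where we set undefined conditional probabilities to zero.

Choose $x$, and apply Step 2 to the model of the whole chain, the law $r_t$ and the gamble $g_{t,x}$. This adds a bit $B_{t+1}$ to the chain, and extends $r_t$ to a law $r_{t+1}$ with
$$\kappa:=E_{r_{t+1}}(g_{t,x}B_{t+1})\ge\gamma v_t(x).$$
Conditional expectation minimises mean square error, so
$$v_{t+1}(x)\le E_{r_{t+1}}\big((g_{t,x}-\kappa B_{t+1})^2\big)\le v_t(x)-\kappa^2\le v_t(x)-\gamma^2v_t(x)^2 .$$
For the same reason, $v_{t+1}(x')\le v_t(x')$ for all other $x'$. If we cycle through the values of $x$, every $v_t(x)$ therefore tends to zero.

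Let $\hat X$ be a most probable value of $X$ given $B_1,\dots,B_t$ under $r_t$. Any law $\pi$ satisfies $1-\max_x\pi(x)\le\sum_x\pi(x)(1-\pi(x))$, so
$$r_t(\hat X\ne X)\le\sum_xv_t(x).$$

By Lemma 14, add to the chain a vacuous variable $L$, whose values are the maps $\lambda\colon\mathcal X\to\{0,1\}$, in such a way that the model contains the product of $r_t$ with each point mass of $L$. Let $B:=L(\hat X)$. Then $X\perp B$ by Lemma 13 and U1, and for every $\lambda$,
$$\overline P(B=\lambda(X))\ge1-\sum_xv_t(x).$$
A limit point of the models of $(X,B)$ as $t\to\infty$ is independent, has $X\sim\mathcal K$, and makes $B$ clairvoyant about $X$. □

*Proof of Proposition 9.* Let $X\perp Y$ with joint model $\mathcal J$, and let $f$ and $g$ be gambles of $X$ and $Y$ respectively. By coherence, it suffices to prove that $\overline P(f+g)\ge\overline P(f)+\overline P(g)$. This is clear if $\underline P(f)=\overline P(f)$ or $\underline P(g)=\overline P(g)$. Otherwise, fix $\varepsilon>0$ smaller than both $\overline P(f)-\underline P(f)$ and $\overline P(g)-\underline P(g)$.

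By repeated use of Lemma 14, build a chain of $n$ pairs $(X_k,Y_k)\sim\mathcal J$ whose model contains the $n$-fold product of every $r\in\mathcal J$ with itself. By Lemma 13, $(X_1,\dots,X_n)\perp(Y_1,\dots,Y_n)$. Let $F_n$ and $G_n$ be the indicators of
$$\frac1n\sum_kf(X_k)\ge\overline P(f)-\varepsilon\qquad\text{and}\qquad\frac1n\sum_kg(Y_k)\ge\overline P(g)-\varepsilon .$$
Then $F_n\perp G_n$. Apply the weak law of large numbers to laws in $\mathcal J$ that maximise or minimise the expectation of $f$, or of $g$. This shows that the upper probabilities of $F_n=1$, $F_n=0$, $G_n=1$ and $G_n=0$ all tend to one.

Every limit point of the models of $(F_n,G_n)$ is therefore independent with vacuous marginals, and so vacuous by A3. Hence $\overline P(F_n=G_n=1)\to1$. As the gambles are bounded,
$$\overline P(f+g)\ \ge\ \overline P\Big(\frac1n\sum_k\big[f(X_k)+g(Y_k)\big]\Big)\ \ge\ \overline P(f)+\overline P(g)-2\varepsilon-o(1).$$
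Let $n\to\infty$ and then $\varepsilon\to0$. □

**Lemma 15.** *Let $X_1,\dots,X_n$ be externally additive. Suppose that under every law in their joint model, the conditional laws of each $X_k$ given the others belong to $\mathcal M_{X_k}$ wherever they are defined. Then the joint model includes the strong product of its marginals.*

*Proof.* For each $k$, let $p_k$ be an exposed point of $\mathcal M_{X_k}$, so the unique maximiser of the expectation of some gamble $f_k$. Let $r$ maximise the expectation of $\sum_kf_k(X_k)$ over the joint model. By external additivity, $r$ has marginals $p_k$.

The conditional laws of $X_k$ given the other variables lie in $\mathcal M_{X_k}$ and average to its extreme point $p_k$, so they all equal $p_k$. Hence $r=\times_kp_k$.

By Straszewicz's theorem [20], each $\mathcal M_{X_k}$ is the closed convex hull of its exposed points. The claim follows because the joint model is closed and convex. □

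*Proof of Proposition 10.* Let $\mathcal J$ be independent with marginals $\mathcal K$ and $\mathcal L$. Let $\mathcal K'\supseteq\mathcal K$ and $\mathcal L'\supseteq\mathcal L$ be polytopes of laws. Suppose that $\mathcal J\not\subseteq\mathcal K'\times\mathcal L'$. By separation, there is a gamble $h$ whose maximal expectation is $0$ on $\mathcal K'\times\mathcal L'$ and some $\eta>0$ on $\mathcal J$.

Take the strong product of $(X,Y)\sim\mathcal J$, two variables $X',X''\sim\mathcal K'$, two variables $Y',Y''\sim\mathcal L'$, and two vacuous variables $C,D$ on $\{0,1,2\}$. In this order they form a chain, since every factor after the first is a polytope. By Lemma 13,
$$(X,X',X'',C)\perp(Y,Y',Y'',D).$$

Let $(X_0,X_1)$ be $(X,X')$, $(X',X)$ or $(X',X'')$ according as $C$ is $0$, $1$ or $2$. Define $(Y_0,Y_1)$ from $D$ in the same way. The model of $(X_0,X_1)$ is $\mathcal K'\times\mathcal K'$, so $X_0\perp X_1$. Likewise $Y_0\perp Y_1$. By U1 and Lemma 13,
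$$(X_0,Y_0)\perp(X_1,Y_1).$$

For $i=0,1$, taking $C=D=i$ shows that $\overline P(h(X_i,Y_i))\ge\eta$. External additivity gives
$$\overline P\big(h(X_0,Y_0)+h(X_1,Y_1)\big)\ge2\eta .$$

On the other hand, the whole model is the convex hull of products of laws of its seven factors in which $C$ and $D$ are constant. Under such a law, $(X_i,Y_i)$ has a product law in $\mathcal K'\times\mathcal L'$ unless $C=D=i$. This exception occurs for at most one $i$. So the sum has expectation at most $\eta$, a contradiction.

Hence $\mathcal J\subseteq\mathcal K'\times\mathcal L'$. Letting the polytopes converge to $\mathcal K$ and $\mathcal L$ gives $\mathcal J\subseteq\mathcal K\times\mathcal L$. Every law in $\mathcal J$ therefore has its conditional laws in $\mathcal K$ and $\mathcal L$, and Lemma 15 gives the reverse inclusion. □

*Proof of Theorem 7.* Propositions 8, 9 and 10 give the equivalence. For the converse, A1–A3 are immediate. Symmetry, continuity, U1 and U2 follow from the properties of the strong product listed in Section 2.2. □

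*Proof of Theorem 11.* (i)⇒(ii). By F1, $\underline P_N$ is a many-to-one independent product. For any gambles $f_n$ of $X_n$ and small $\varepsilon>0$, F1 also gives
$$\underline P_N\Big(\prod_n(1+\varepsilon f_n)\Big)=\prod_n\big(1+\varepsilon\underline P_N(f_n)\big).$$
By coherence, the left-hand side is $1+\varepsilon\underline P_N(\sum_nf_n)+O(\varepsilon^2)$. Comparing first-order terms gives external additivity.

(ii)⇒(iii). By F2, $\underline E_N\le\underline P_N$. By F2 and Lemma 15, the model of $\underline P_N$ includes the strong product, so $\underline P_N\le\underline S_N$.

(iii)⇒(i). This is F3. □

*Proof of Corollary 12.* Independent variables are externally additive by Theorem 11. We check the other hypothesis of Proposition 10.

Let $\mathcal K$ be any model. By A1, take $X\sim\mathcal K$ and $(A,U)\sim\mathcal V_{\mathcal A}\times\{u\}$ with $X\perp(A,U)$. The joint model includes the strong product, by Theorem 11.

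Conversely, consider any law $r$ in the joint model. By F1 and F2, the conditional laws of $(A,U)$ given $X$ lie in the free model. So $U$ has law $u$ and is stochastically independent of $(X,A)$. The conditional laws of $X$ given $A$ then coincide with those given $(A,U)$, and these lie in $\mathcal K$. Hence $r$ belongs to the strong product.

The strong product of $\mathcal K$ with any free model is thus independent. By U1, so is its strong product with any polytope. Proposition 10 now shows that every independent model is a strong product, and A1 shows that every strong product occurs. □

## Appendix B. Counterexamples

All concepts in this appendix are symmetric.

**Example 1 (Weak union without contraction).** For an event $F$ with $\overline P(F)>0$, let the conditional model be the closure of $\{r(\cdot\mid F)\colon r\in\mathcal M,\ r(F)>0\}$. Declare $X\perp Y\mid Z$ if the conditional model of $(X,Y)$ given $Z=z$ is a strong product whenever $\overline P(Z=z)>0$.

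This concept is admissible, and clearly satisfies G1 and G2. For G3, observe that conditioning on $Z=z$ and then on $W=w$ is the same as conditioning on both. Moreover, conditioning a strong product on an event that concerns one factor gives a strong product. ♦

**Example 2 (Contraction without weak union).** Disregard outcomes of upper probability zero. Declare $X\perp Y\mid Z$ if $X$ or $Y$ is a function of $Z$, or if $Z$ is constant and the model of $(X,Y)$ is a strong product. This concept is admissible and satisfies G1 and G2.

For G4, let $X\perp W\mid Z$ and $X\perp Y\mid(W,Z)$. The conclusion is immediate if $X$ or $W$ is a function of $Z$. Otherwise, $Z$ is constant, and $(X,W)$ has a strong product with neither component constant. Then $X$ is not a function of $W$, so the second premise forces $Y$ to be a function of $W$. The conclusion follows. ♦

**Example 3 (A2 is needed).** Declare $X\perp Y\mid Z$ if the model of $(X,Y,Z)$ contains every law whose marginals lie in $\mathcal M_{(X,Z)}$ and $\mathcal M_{(Y,Z)}$. For constant $Z$ this is *unknown interaction* [3], which satisfies A1 and A3.

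G1, G3 and G4 follow directly from the definition. For G2, take a law of $(X,Y,Z)$ whose two marginals lie in these models. Extend its $(Y,Z)$-marginal to a law in $\mathcal M_{(Y,W,Z)}$, and glue the two laws over $(Y,Z)$. The premise of G2 puts the result in the model. So this concept is a semi-graphoid. ♦

**Example 4 (A1 and convexity are needed).** Declare $X\perp Y\mid Z$ if stochastic conditional independence holds under every law in the model. This is a semi-graphoid that satisfies A2. The average of two product laws is a product law only if they share a marginal, so in a convex set of product laws one marginal is precise. Hence A3 holds trivially, but A1 fails.

Now allow models that are not convex, and keep $\overline P(X=x)=1$ for all $x$ as the meaning of 'vacuous'. For laws $p$ of $(X,Z)$ and $q$ of $(Y,Z)$ that agree on $Z$, let
$$(p\star q)(x,y,z):=\frac{p(x,z)\,q(y,z)}{p(z)},$$
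with $0/0:=0$. Declare $X\perp Y\mid Z$ if the model of $(X,Y,Z)$ is exactly the set of these combinations, with $p\in\mathcal M_{(X,Z)}$ and $q\in\mathcal M_{(Y,Z)}$. This is the combination underlying the meta Markov models of Dawid and Lauritzen [10].

A1–A3, G1 and G2 are immediate. For G3 and G4, let $q$ be a law of $(Y,W,Z)$. Combining $p$ with $q$ over $Z$ gives the same law as first combining $p$ with the $(W,Z)$-marginal of $q$ over $Z$, and then combining the result with $q$ over $(W,Z)$. Both axioms follow from this identity. So without convexity, all the requirements of Theorem 4 can be met together. ♦
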